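# Divide-and-Conquer Learning from the Normal Equations: Lower Bound and Optimal Rate under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer kernel regression splits $N$ examples into $p$ blocks of size $n$ and averages the local estimators. Ridge regression, spectral filters, conjugate gradient and the DC-NY algorithm of Yin et al. (2020) all read the local labels only through $\sum_i y_iK_{x_i}$, the right-hand side of the normal equations. We determine the best worst-case risk of all such solvers under the assumptions used for DC-NY. These are a bounded kernel, a source exponent $r\in(1/2,1]$, a capacity exponent $\gamma\in(0,1]$ and a noise moment bound, and they allow the model to be misspecified. The best risk has order

$$N^{-\frac{2r}{2r+\gamma}}+n^{-\frac{4r}{2r+\gamma+1}}.$$

The lower bound holds for the linear kernel on $\ell^2$, and a retuned DC-NY attains this order for every bounded kernel. The optimal rate therefore survives exactly up to order $p_*=N^{(2r+\gamma-1)/(4r+2\gamma)}$ partitions. This enlarges the range stated for DC-NY when $\gamma>2r-1$. When $\gamma<2r-1$, the stated guarantee is false, and we give a fixed counterexample. Finally, a solver that discards half of its labels keeps the optimal rate up to $p_*^2$ partitions.

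## Introduction

Kernel regularized least squares (KRLS) has optimal statistical guarantees, but solving it directly takes cubic time. Yin et al. (2020) combine three remedies in one algorithm, DC-NY. It partitions the data, restricts each local problem to Nyström centers, and solves that problem by preconditioned conjugate gradient (PCG). Their Theorem 1 states that the optimal rate $N^{-2r/(2r+\gamma)}$ is kept with up to $N^{(2r-1)/(2r+\gamma)}$ partitions.

This statement joins two settings. Its assumptions come from the Nyström literature, where the target is the best predictor in the hypothesis space and may differ from the regression function. Its number of partitions comes from the distributed literature, where the two usually coincide. The difference does not affect the rate on one machine. Under averaging it does, because misspecification adds a local bias that no number of blocks can reduce.

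We ask how far the guarantee can be improved by any change to the regularizer, the local centers, the preconditioner or the iteration. These changes all preserve one feature: the labels enter through a single sum. We show that this feature alone fixes the answer.

1. **Lower bound.** For the linear kernel on $\ell^2$, every local solver with this feature has worst-case squared bias at least of order $n^{-4r/(2r+\gamma+1)}$. The solver may be nonlinear and randomized, may use all local inputs, and may have arbitrarily large variance.
2. **Matching upper bound.** DC-NY with a suitable regularization parameter attains the resulting rate for every bounded kernel, with no logarithmic loss in the risk.
3. **Separation.** A solver that forms the sum over only half of the block tolerates the square of the number of partitions.
4. **Counterexample.** If $\gamma<2r-1$, the rate stated by Yin et al. fails on one fixed misspecified distribution, with probability tending to one.

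The next section reviews related work. We then define the estimators, state the theory and present the counterexample. The proofs are in the Appendix.

**Table 1:** Number of partitions compatible with the rate $N^{-2r/(2r+\gamma)}$. Here $p_*=N^{(2r+\gamma-1)/(4r+2\gamma)}$.

| Local solver | Misspecification allowed | Partitions | Status |
|---|---|---|---|
| Spectral algorithms (Lin and Cevher 2020) | no | $p\le p_*^{2-\delta}$, $\delta>0$ | sufficient |
| DC-NY (Yin et al. 2020) | yes | $p\le N^{\frac{2r-1}{2r+\gamma}}$ | not sufficient if $\gamma<2r-1$ |
| Any normal-equation rule (Theorem 1) | yes | $p=O(p_*)$ | necessary in the worst case |
| DC-NY (Theorem 2) | yes | $p=O(p_*)$ | sufficient |
| Half-label rule (Theorem 3) | yes | $p=O(p_*^2)$ | sufficient |

## Related Work

Rates for averaged KRLS were established by Zhang, Duchi, and Wainwright (2015) and by Lin, Guo, and Zhou (2017). Both papers also contain upper bounds that apply to misspecified models. Lin and Cevher (2020) allow nearly $p_*^2$ partitions when the regression function itself satisfies the source condition. Our upper bound for DC-NY uses the projection estimates of Rudi, Camoriano, and Rosasco (2015), the preconditioner analysis of FALKON (Rudi, Carratino, and Rosasco 2017), and a resolvent expansion as in Lin, Guo, and Zhou (2017). Methods that share centers between blocks (Li, Liu, and Wang 2023) or communicate repeatedly (Lin, Wang, and Zhou 2020) are outside our model.

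The closest lower bounds concern particular estimators. Liu, Shang, and Cheng (2018) limit the number of machines for well-specified KRLS. Shamir, Srebro, and Zhang (2014) and Rosenblatt and Nadler (2016) study the loss from averaging empirical risk minimizers. Dereziński, Warmuth, and Hsu (2022) bound the bias of misspecified least squares from below. Tepavčević, Jakovetić, and Savić (2026) compute that bias in a scalar example with two input values, similar to one coordinate of our construction.

It is thus known that least squares is biased under misspecification. Our contribution is that no correction computed from the local inputs and the normal equations reduces the worst-case order of this bias, together with the exact nonparametric rate. Unlike the general bias bounds of Derumigny and Schmidt-Hieber (2023), ours needs no constraint on the variance. The proof combines the margin-preserving swap for contingency tables (Diaconis and Sturmfels 1998) with the integration by parts behind the van Trees inequality (Gill and Levit 1995).

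Jain et al. (2018) showed that one-pass stochastic gradient methods can be averaged effectively in misspecified finite-dimensional models. Our half-label rule combines iterate averaging (Polyak and Juditsky 1992) with the stochastic Neumann series of Agarwal, Bullins, and Hazan (2017). Its purpose is to show how small a departure from the normal equations suffices.

## Statistical and Computational Trade-offs in KRLS

Let $K$ be a measurable kernel on $\mathbf X$ with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $K_x=K(x,\cdot)$. The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or the operator norm. Examples are drawn independently from a distribution $\rho$, and

$$\mathcal E(f)=\mathbb E(f(x)-y)^2,\qquad C=\mathbb E[K_x\otimes K_x],\qquad \|f\|_\rho=\|C^{1/2}f\|.$$

### Divide-and-Conquer Learning

A *local rule* $F$ is a measurable, possibly randomized map from $n$ examples to $\mathcal H$. It is run independently on blocks $D_1,\dots,D_p$, where $N=np$. The final estimator is

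$$\bar f=\frac1p\sum_{j=1}^pF(D_j).$$

**Definition 1.** A local rule is a *normal-equation rule* if it depends on its block only through

$$x_1,\dots,x_n,\qquad |y_1|,\dots,|y_n|,\qquad \sum_{i=1}^ny_iK_{x_i}.$$

These quantities determine the training error of every $f\in\mathcal H$. The class therefore contains least squares with any penalty, spectral algorithms, and gradient and conjugate gradient methods. It allows tuning by the discrepancy principle or by generalized cross-validation. In general it excludes the jackknife, hold-out validation and stochastic gradient descent.

### Divide-and-Conquer KRLS with Nyström and PCG

DC-NY draws $m$ centers uniformly without replacement from each block. By exchangeability we take them to be $x_1,\dots,x_m$. Let $P$ be the orthogonal projection onto $\mathcal H_m=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$, and put

$$C_l=\frac1l\sum_{i\le l}K_{x_i}\otimes K_{x_i},\qquad \hat h=\frac1n\sum_{i\le n}y_iK_{x_i}.$$

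The exact local estimator $\tilde f\in\mathcal H_m$ solves

$$P(C_n+\lambda)\tilde f=P\hat h.\tag{1}$$

DC-NY returns $f_t$, the $t$-th conjugate gradient iterate for (1), started at zero and preconditioned by $C_m+\lambda$ on $\mathcal H_m$. In coordinates, the system matrix is $\mathbf K_{nm}^T\mathbf K_{nm}+\lambda n\mathbf K_{mm}$ and the preconditioner is $\frac nm\mathbf K_{mm}^2+\lambda n\mathbf K_{mm}$. The operator form also covers singular $\mathbf K_{mm}$. For all $\lambda$, $m$ and $t$, this is a normal-equation rule.

### Divide-and-Conquer with Half of the Labels

The next rule also reads its labels through one sum. It estimates the covariance from examples that do not appear in that sum.

> **Algorithm 1: Half-label rule, run on each block**
>
> **Input:** $n\ge4$ examples and an integer $1\le T\le n/4$.
>
> 1. Let $\check h$ be the average of $y_iK_{x_i}$ over the last $\lfloor n/2\rfloor$ examples. Discard the other labels.
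> 2. Set $m=\lceil100\,T\log n\rceil$. If $m\le n/4$, use the first $m$ inputs as centers and let $P$ project onto $\mathcal H_m$. Otherwise use no centers and set $P=I$.
> 3. From the remaining unlabeled inputs, form $T$ disjoint batches of size $l=\lfloor n/(4T)\rfloor$. Let $\check C_k$ be the average of $K_x\otimes K_x$ over batch $k$.
> 4. Set $w_0=0$ and $w_k=w_{k-1}-\frac12P(\check C_kw_{k-1}-\check h)$ for $k=1,\dots,T$.
>
> **Output:** $\bar w=\frac1T\sum_{k=1}^Tw_k$.

## Theoretical Assessments

Fix $r\in(1/2,1]$, $\gamma\in(0,1]$, $b,\sigma\ge2$ and $Q,R\ge1$, and put $s=r-1/2$. We use the four assumptions of Yin et al. (2020).

**Assumption 1.** Some $f_{\mathcal H}\in\mathcal H$ minimizes $\mathcal E$ over $\mathcal H$.

The residual $z=y-f_{\mathcal H}(x)$ then satisfies $\mathbb E[zK_x]=0$, and $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\rho^2$ for $f\in\mathcal H$. The model is *well specified* if $\mathbb E[z\mid x]=0$. This stronger property is not assumed.

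**Assumption 2.** Almost surely, $\mathbb E[|z|^e\mid x]\le\frac12e!\,b^{e-2}\sigma^2$ for all integers $e\ge2$.

Our upper bounds use only the case $e=2$. Our hard distributions have $|z|\le2$, which implies every case.

**Assumption 3.** For all $\lambda>0$, $\mathcal N(\lambda):=\operatorname{tr}\big(C(C+\lambda)^{-1}\big)\le Q\lambda^{-\gamma}$.

Yin et al. also require $\sup_x\|(C+\lambda)^{-1/2}K_x\|^2<\infty$. Here this quantity is at most $1/\lambda$.

**Assumption 4.** $f_{\mathcal H}=C^sg$ for some $g\in\mathcal H$ with $\|g\|<R$.

Let $\mathcal P_K$ be the set of distributions satisfying these assumptions, and write $\mathcal R(\bar f)=\mathbb E\|\bar f-f_{\mathcal H}\|_\rho^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $r,\gamma,\sigma,Q,R$. Let $K_*(x,x')=\langle x,x'\rangle$ be the linear kernel on the unit ball of $\ell^2$. For this kernel, $\mathcal H=\ell^2$ and $K_x=x$.

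**Theorem 1.** *For the kernel $K_*$, all $n,p\ge1$, and every normal-equation rule,*

$$\sup_{\rho\in\mathcal P_{K_*}}\mathcal R(\bar f)\gtrsim N^{-\frac{2r}{2r+\gamma}}+n^{-\frac{4r}{2r+\gamma+1}}.\tag{2}$$

*The supremum may be restricted to finitely supported distributions with $|y|\le1$.*

**Theorem 2.** *Let $K(x,x)\le1$ and $\rho\in\mathcal P_K$. Suppose that*

$$n\ge3,\qquad 0<\lambda\le1,\qquad \frac{100\log^2n}{\lambda}\le m\le n,\qquad t\ge\log_2n.\tag{3}$$

*Then, for every $p$, DC-NY satisfies*

$$\mathcal R(\bar f)\lesssim\lambda^{2r}+\frac{\lambda^{-\gamma}}N+\frac{\lambda^{-1-\gamma}}{n^2}.$$

*For $\lambda=\max\{N^{-1/(2r+\gamma)},\,n^{-2/(2r+\gamma+1)}\}$, this bound has the order of the right-hand side of (2). With this choice, the range of $m$ is nonempty once $n$ exceeds a constant depending on $r$ and $\gamma$.*

**Theorem 3.** *Let $K(x,x)\le1$, $\rho\in\mathcal P_K$ and $n\ge4$. For every $p$, Algorithm 1 with $T=\min\{\lfloor n/4\rfloor,\lceil N^{1/(2r+\gamma)}\rceil\}$ satisfies*

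$$\mathcal R(\bar f)\lesssim N^{-\frac{2r}{2r+\gamma}}+n^{-2r}.$$

*Proofs.* See the Appendix. □

**Remark 1.** The first term of (2) is the classical minimax rate (Caponnetto and De Vito 2007). The second is at most a constant times the first exactly when $p=O(p_*)$. In Theorem 3 the corresponding condition is $p=O(p_*^2)$.

**Remark 2.** The threshold $p_*$ exceeds $N^{(2r-1)/(2r+\gamma)}$ exactly when $\gamma>2r-1$. For $\gamma=1$ and $r\to1/2$, the exponent of the number of partitions rises from $0$ to $1/4$. For $r=1$ and $\gamma\to0$, it must fall from $1/2$ to $1/4$. Condition (3) asks for a factor $\log^2n$ more centers than Yin et al. state.

**Remark 3.** The optimality in Theorems 1 and 2 is in the worst case over bounded kernels. For a strictly positive definite kernel and distinct inputs, the sum in Definition 1 determines all the labels, so the definition imposes no restriction. Theorem 1 also makes no claim about well-specified models.

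### Complexity Analysis

Count each kernel evaluation as one operation. DC-NY takes $O(nmt+m^3)$ time per processor. Algorithm 1 with centers computes $\mathbf K_{mm}^\dagger$ and $P\check h$ once, then spends $O(lm+m^2)$ on each of $T\le m$ steps. Without centers it takes $O(n^2)$ time, and in that case $n<4m$. Its time is thus $O(nm+m^3)$ in both cases.

To reach the optimal rate in the worst case, a normal-equation rule needs blocks of order at least $N^{(2r+\gamma+1)/(4r+2\gamma)}$. Algorithm 1 needs only order $N^{1/(2r+\gamma)}$.

### Error Decomposition

For a rule with finite risk, independence of the blocks gives

$$\mathcal R(\bar f)=\|\mathbb EF-f_{\mathcal H}\|_\rho^2+\frac1p\,\mathbb E\|F-\mathbb EF\|_\rho^2.\tag{4}$$

We bound the first term from below on the following family of distributions.

Fix an integer $d\ge1$ and numbers $0<\mu\le1/(4d)$ and $0<\varepsilon\le1$. Give the example $(x,y)=(0,0)$ weight $1$. Each coordinate axis $j\le d$ of $\ell^2$ has its own four parameters

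$$u_1,u_2\in[\mu,2\mu],\qquad |v|\le\varepsilon\mu/4,\qquad |w|\le\mu/4,$$

whose index $j$ we suppress. The axis carries four examples, with these weights:

| | $y>0$ | $y<0$ |
|---|---|---|
| $x=e_j/2,\ y=\pm1$ | $q_{1+}=(u_1+v+w)/2$ | $q_{1-}=(u_1-v-w)/2$ |
| $x=e_j,\ y=\pm1/2$ | $q_{2+}=(u_2+v-w)/2$ | $q_{2-}=(u_2-v+w)/2$ |

All weights are at least $\mu/4$. Dividing by the total weight $Z\in[1,2]$ defines $\rho$. Put $U=u_1+4u_2\in[5\mu,10\mu]$. The covariance is diagonal, and $\mathbb E[y\langle x,e_j\rangle]=v/Z$. Hence the $j$-th eigenvalue of $C$ and the $j$-th coordinate of $f_{\mathcal H}$ are

$$c_j=\frac U{4Z}\in[\mu/2,4\mu],\qquad \theta_j=\frac{4v}U\in[-\varepsilon/5,\varepsilon/5].\tag{5}$$

In both rows $yx=\pm e_j/2$. A normal-equation rule therefore sees the row and column totals of this $2\times2$ table of counts, but not the individual cells. This forces its bias to solve a differential equation.

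**Lemma 1.** *Let $F$ be a normal-equation rule with finite risk on this family, and let $B_j=\mathbb E\langle F,e_j\rangle-\theta_j$. In the parameters of axis $j$,*

$$\Big[\partial_v(\partial_{u_2}-\partial_{u_1})+\partial_w\Big(\partial_{u_1}+\partial_{u_2}+\frac{2n}Z\Big)\Big]B_j=\frac{12}{U^2}.\tag{6}$$

*Consequently, for an absolute constant $c>0$, some member of the family has*

$$\|\mathbb EF-f_{\mathcal H}\|_\rho^2\ge c\,d\mu\min\{\varepsilon^2,(n\mu)^{-2}\}.\tag{7}$$

The choice $\mu=1/(4d)$, $\varepsilon=1$ gives a statement about ordinary linear regression in $\mathbb R^d$. Every estimator computed from $\mathbf X$ and $\mathbf X^T\mathbf y$ has worst-case squared bias at least of order $\min\{1,d^2/n^2\}$ in the prediction norm. This holds even with bounded labels and a covariance of condition number at most $2$.

## A Fixed Counterexample

The hard distributions in Theorem 1 depend on the sample size. For DC-NY a single distribution suffices, so the failure cannot be absorbed into constants that depend on $\rho$.

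Let $\gamma<1$ and $\pi_j=((1-\gamma)/j)^{1/\gamma}$ for $j\ge1$. Let $\rho_0$ give probability $\pi_j/2$ to each of the examples $(e_j/2,\,1)$ and $(e_j,\,-1/2)$, and the remaining probability to $(0,0)$.

**Theorem 4.** *Let $\gamma<1$. Then $\rho_0\in\mathcal P_{K_*}$ and $f_{\mathcal H}=0$. Run DC-NY with $\lambda=N^{-1/(2r+\gamma)}$. Suppose either that (3) holds, or that $1/\lambda\le m\le n$ and $t\ge m$. If $N\to\infty$ and $p/p_*\to\infty$, then with probability tending to one,*

$$\mathcal E(\bar f)-\mathcal E(f_{\mathcal H})\gtrsim\Big(\frac p{p_*}\Big)^2N^{-\frac{2r}{2r+\gamma}}.$$

*Proof.* See the Appendix. □

Take $\gamma<2r-1$ and $p\asymp N^{(2r-1)/(2r+\gamma)}$, as Theorem 1 of Yin et al. (2020) permits. Then $n\asymp\lambda^{-1-\gamma}$, so (3) can be met, and the excess risk is at least of order $N^{-(1+\gamma)/(2r+\gamma)}$. For $r=1$ and small $\gamma$, this is nearly $N^{-1/2}$, whereas the stated rate is nearly $N^{-1}$.

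Their Lemma 1 lets averaging reduce the noise part of the local error by a factor $1/p$. This is justified when that part has mean zero, as it does if $\mathbb E[z\mid x]=0$. Under $\rho_0$, the contribution of the residuals has a nonzero mean. Theorem 4 does not contradict their result restricted to well-specified models.

## Conclusions

Under Assumptions 1–4, a retuned DC-NY is optimal in the worst case, up to constants, among averages of normal-equation rules. No better regularizer, preconditioner or local choice of centers can take it beyond order $p_*$ partitions. The obstacle is that the same examples enter both sides of the normal equations. Using separate examples for the two sides allows $p_*^2$ partitions.

## References

Agarwal, N.; Bullins, B.; and Hazan, E. 2017. Second-order stochastic optimization for machine learning in linear time. *JMLR* 18.

Caponnetto, A., and De Vito, E. 2007. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7(3).

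Dereziński, M.; Warmuth, M. K.; and Hsu, D. 2022. Unbiased estimators for random design regression. *JMLR* 23. arXiv:1907.03411.

Derumigny, A., and Schmidt-Hieber, J. 2023. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51(4).

Diaconis, P., and Sturmfels, B. 1998. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics* 26(1).

Gill, R. D., and Levit, B. Y. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Jain, P.; Kakade, S. M.; Kidambi, R.; Netrapalli, P.; and Sidford, A. 2018. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *JMLR* 18.

Li, J.; Liu, Y.; and Wang, W. 2023. Optimal convergence rates for distributed Nyström approximation. *JMLR* 24.

Lin, J., and Cevher, V. 2020. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21.

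Lin, S.-B.; Guo, X.; and Zhou, D.-X. 2017. Distributed learning with regularized least squares. *JMLR* 18.

Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *JMLR* 21.

Liu, M.; Shang, Z.; and Cheng, G. 2018. How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948.

Polyak, B. T., and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30(4).

Rosenblatt, J., and Nadler, B. 2016. On the optimality of averaging in distributed statistical learning. *Information and Inference* 5(4).

Rudi, A.; Camoriano, R.; and Rosasco, L. 2015. Less is more: Nyström computational regularization. In *NeurIPS*.

Rudi, A.; Carratino, L.; and Rosasco, L. 2017. FALKON: An optimal large scale kernel method. In *NeurIPS*.

Saad, Y. 2003. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM.

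Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*.

Tepavčević, P.; Jakovetić, D.; and Savić, M. 2026. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Yin, R.; Liu, Y.; Lu, L.; Wang, W.; and Meng, D. 2020. Divide-and-conquer learning with Nyström: Optimal rate and algorithm. In *AAAI*.

Zhang, Y.; Duchi, J.; and Wainwright, M. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR* 16.

## Appendix

### Proof of Lemma 1

**The identity.** For a sequence $\omega$ of $n$ examples from the support, let $F_j(\omega)$ be the mean of $\langle F(\omega),e_j\rangle$ over the internal randomness of the rule. It is finite, because the risk is finite and every such sequence has positive probability. With $M=\mathbb E\langle F,e_j\rangle$,

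$$Z^nM=\sum_\omega F_j(\omega)\prod_{i=1}^nq_{\omega_i}$$

is a polynomial in the weights. For distinct cells $\alpha,\beta$ of axis $j$, differentiation in $q_\alpha$ and $q_\beta$ gives

$$\partial_\alpha\partial_\beta(Z^nM)=\sum_{i\ne i'}\ \sum_{\omega:\,\omega_i=\alpha,\ \omega_{i'}=\beta}F_j(\omega)\prod_{k\ne i,i'}q_{\omega_k}.$$

Replace $(\omega_i,\omega_{i'})=(1+,2-)$ by $(1-,2+)$. This flips the signs of two labels and changes no input. Also, $y_ix_i+y_{i'}x_{i'}=0$ both before and after. By Definition 1, $F_j(\omega)$ is unchanged. Therefore

$$(\partial_{1+}\partial_{2-}-\partial_{1-}\partial_{2+})(Z^nM)=0.\tag{8}$$

In the parameters of the axis,

$$\partial_{1\pm}=\partial_{u_1}\pm\tfrac12(\partial_v+\partial_w),\qquad \partial_{2\pm}=\partial_{u_2}\pm\tfrac12(\partial_v-\partial_w).$$

The operator in (8) thus equals $\partial_v(\partial_{u_2}-\partial_{u_1})+\partial_w(\partial_{u_1}+\partial_{u_2})$. We have $\partial_{u_1}Z=\partial_{u_2}Z=1$ and $\partial_vZ=\partial_wZ=0$. Dividing (8) by $Z^n$ gives $\mathcal LM=0$, where $\mathcal L$ is the operator in (6). By (5),

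$$\mathcal L\theta_j=(\partial_{u_2}-\partial_{u_1})\frac4U=-\frac{12}{U^2}.$$

This proves (6).

**The bias bound.** Draw the $4d$ parameters independently. Each has the density $2\sin^2(\pi\xi)$ on $[0,1]$, rescaled to its own interval. Write $\mathbb E_0$ for expectation under this prior.

For a parameter $\xi$ whose interval has length $L$, let $S_\xi$ be minus the logarithmic derivative of its density. The density vanishes at both endpoints. Hence, for smooth $G$,

$$\mathbb E_0[\partial_\xi G]=\mathbb E_0[GS_\xi],\qquad \mathbb E_0S_\xi^2=4\pi^2/L^2.$$

Integrating (6) by parts yields

$$\frac{12}{100\mu^2}\le\mathbb E_0[B_jW],\qquad W=S_v(S_{u_2}-S_{u_1})+S_w\Big(S_{u_1}+S_{u_2}+\frac{2n}Z\Big).$$

By independence and $Z\ge1$, the quantity $(\mathbb E_0W^2)^{1/2}$ is at most an absolute constant times $\mu^{-2}(\varepsilon^{-1}+n\mu)$. By Cauchy–Schwarz, $\mathbb E_0B_j^2$ is at least an absolute constant times $(\varepsilon^{-1}+n\mu)^{-2}$. Multiplying by $c_j\ge\mu/2$ and summing over $j$ proves (7). □

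### Proof of Theorem 1

Given $d$, take $\mu=d^{-1/\gamma}/4$ and $\varepsilon=\mu^sd^{-1/2}$, so that $d\mu\varepsilon^2=\mu^{2r}$. Assumption 1 holds by (5). Assumption 2 holds because $|y|\le1$ and $|f_{\mathcal H}(x)|\le1/5$ on the support. Moreover,

$$\mathcal N(\lambda)\le\sum_j(c_j/\lambda)^\gamma\le d(4\mu)^\gamma\lambda^{-\gamma}=\lambda^{-\gamma},\qquad \sum_jc_j^{-2s}\theta_j^2\le\frac{2d\mu^{-2s}\varepsilon^2}{25}<1.$$

The whole family therefore lies in $\mathcal P_{K_*}$. We may assume that the risk is finite on it.

**The second term.** Choose $d=\lceil n^{2\gamma/(2r+\gamma+1)}\rceil$, so that $\mu\asymp n^{-2/(2r+\gamma+1)}$. By (4) and (7),

$$\sup_\rho\mathcal R(\bar f)\gtrsim\min\Big\{\mu^{2r},\frac d{n^2\mu}\Big\}\asymp n^{-\frac{4r}{2r+\gamma+1}}.$$

**The first term.** We include the standard argument. The van Trees inequality (Gill and Levit 1995) states that any estimator $\hat v$ from $N$ independent observations satisfies

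$$\mathbb E_0\mathbb E(\hat v-v)^2\ge\big(N\,\mathbb E_0I(v)+\mathbb E_0S_v^2\big)^{-1},$$

where $I(v)$ is the Fisher information of one observation. Here $I(v)=\sum_\alpha1/(4Zq_\alpha)\le4/\mu$, with the sum over the four cells of the axis.

Condition on all other parameters and take $\hat v=U\langle\bar f,e_j\rangle/4$. This gives

$$\mathbb E_0\mathbb E(\langle\bar f,e_j\rangle-\theta_j)^2\gtrsim(N\mu+\varepsilon^{-2})^{-1}.$$

Hence $\sup_\rho\mathcal R(\bar f)\gtrsim\min\{d/N,\mu^{2r}\}$. The choice $d=\lceil N^{\gamma/(2r+\gamma)}\rceil$ gives the first term of (2). The larger of the two terms is at least half of their sum. □

### A Concentration Lemma

Let $\Delta_l(\nu)=(C+\nu)^{-1/2}(C_l-C)(C+\nu)^{-1/2}$.

**Lemma 2.** *If $n\ge3$, $\nu\ge1/n$, $0<\delta\le1$ and $l\nu\delta^2\ge25\log n$, then*

$$\Pr(\|\Delta_l(\nu)\|>\delta)\le16n^{-8}.$$

*Moreover, $\|\Delta_m(\nu)\|\le1/2$ implies $\|C^{1/2}(I-P)\|^2\le\nu$.*

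*Proof.* We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $\delta\ge\|V\|^{1/2}+L/3$, that theorem gives

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge\delta\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\delta^2/2}{\|V\|+L\delta/3}\Big).$$

The summands of $\Delta_l(\nu)$ have norm at most $L=1/(l\nu)$, and their total variance is at most $L\,C(C+\nu)^{-1}$. Compress to a finite-dimensional subspace, and raise the top eigenvalue of this variance bound to $L$. The resulting $V$ has $\|V\|=L$ and $\operatorname{tr}V/\|V\|\le1+1/\nu\le2n$.

The condition on $\delta$ holds because $L\le\delta^2/25$. The probability is therefore at most $16n\exp(-\frac38\cdot25\log n)\le16n^{-8}$. Letting the subspaces increase to $\mathcal H$ proves the first claim.

For the second claim, let $f\perp\mathcal H_m$. Then $C_mf=0$, so $\langle f,Cf\rangle\le\frac12\langle f,(C+\nu)f\rangle$. This gives $\|f\|_\rho^2\le\nu\|f\|^2$. □

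### Proof of Theorem 2

Write $A=C+\lambda$, $\hat A=C_n+\lambda$, $\Delta=\Delta_n(\lambda)$ and $\mathcal N=\mathcal N(\lambda)$. Let $\|f\|_A=\|A^{1/2}f\|$, and define $\|f\|_{\hat A}$ in the same way. Put $\tau=100(\log n)/m$. By (3),

$$\tau\le\lambda/\log n,\qquad m\tau^2\le100\lambda,\qquad 1/\lambda\le n.$$

The event

$$\Omega=\Big\{\|\Delta_m(\tau)\|\le\tfrac12,\quad\|\Delta\|^2\le\frac{25\log n}{n\lambda}\Big\}$$

depends only on the inputs. By Lemma 2, $\Pr(\Omega^c)\le32n^{-8}$. On $\Omega$, both $\hat A$ and $C_m+\lambda$ lie between $A/2$ and $3A/2$, and

$$\|C^{1/2}(I-P)\|^2\le\tau,\qquad \|(I-P)f\|_A\le\sqrt{2\lambda}\,\|(I-P)f\|\quad\text{for all }f.\tag{9}$$

**Step 1: optimization error.** Let $Y^2=\frac1n\sum_iy_i^2$. Its mean given the inputs is at most $2\sigma^2+2R^2$. By (1), $\|\tilde f\|_{\hat A}^2=\langle\tilde f,\hat h\rangle\le Y\|\tilde f\|_{\hat A}$, so $\|\tilde f\|_{\hat A}\le Y$.

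If the preconditioned system has condition number $\kappa$, conjugate gradient satisfies (Saad 2003)

$$\|f_t-\tilde f\|_{\hat A}\le\min\Big\{1,\ 2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^t\Big\}\|\tilde f\|_{\hat A}.$$

On $\Omega$ we have $\kappa\le9$, so $\|f_t-\tilde f\|_\rho^2\le8Y^2/n^2$. Everywhere, both $\|\tilde f\|_\rho^2$ and $\|f_t-\tilde f\|_\rho^2$ are at most $Y^2/\lambda\le nY^2$. Hence

$$\mathbb E\|f_t-\tilde f\|_\rho^2+\mathbb E\big[\mathbf 1_{\Omega^c}\|\tilde f-f_{\mathcal H}\|_\rho^2\big]\lesssim n^{-2}.\tag{10}$$

**Step 2: signal.** Define

$$G=P(PCP+\lambda)^{-1}P,\qquad \hat G=P(PC_nP+\lambda)^{-1}P,$$

and let $\Pi=A^{1/2}GA^{1/2}$ and $\hat\Pi=A^{1/2}\hat GA^{1/2}$. The operator $\Pi$ is the orthogonal projection onto $A^{1/2}\mathcal H_m$. The operator $\hat G\hat A$ is the $\hat A$-orthogonal projection onto $\mathcal H_m$. In particular $\hat G\preceq\hat A^{-1}$, so $\|\hat\Pi\|\le2$ on $\Omega$. We have

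$$\tilde f=\hat GC_nf_{\mathcal H}+A^{-1/2}\hat\Pi\zeta,\qquad \zeta=\frac1n\sum_{i\le n}z_iA^{-1/2}K_{x_i}.$$

Since $2s\le1$, Jensen's inequality and (9) give $\|(I-P)C^s\|\le\tau^s$ on $\Omega$. Writing $C_n=\hat A-\lambda$, we obtain on $\Omega$

$$\begin{aligned}\|\hat GC_nf_{\mathcal H}-f_{\mathcal H}\|_{\hat A}&\le\|(I-P)f_{\mathcal H}\|_{\hat A}+\lambda\|\hat A^{-1/2}f_{\mathcal H}\|\\&\le\sqrt{3\lambda}\,\tau^sR+\sqrt2\,\lambda^rR\lesssim\lambda^r.\end{aligned}$$

Put $V=\mathbf 1_\Omega A^{-1/2}\hat\Pi\zeta$. Together with (10), this shows $\mathbb E\|f_t-f_{\mathcal H}-V\|_\rho^2\lesssim\lambda^{2r}+n^{-2}$.

The summands of $\zeta$ are independent and centered, so $\mathbb E\|\zeta\|^2\le\sigma^2\mathcal N/n$ and $\mathbb E\|V\|_\rho^2\le4\sigma^2\mathcal N/n$. Averaging over the blocks gives

$$\mathcal R(\bar f)\lesssim\lambda^{2r}+n^{-2}+\frac{\mathcal N}N+\|\mathbb EV\|_\rho^2.\tag{11}$$

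**Step 3: reduction of the mean.** Fix a deterministic unit vector $e$ and put $a=A^{-1/2}C^{1/2}e$, so that $\|a\|\le1$. The resolvent identity gives $\hat\Pi=\Pi-\Pi\Delta\hat\Pi$. Thus

$$\langle e,C^{1/2}\mathbb EV\rangle=\mathbb E[\mathbf 1_\Omega\langle a,\Pi\zeta\rangle]-\mathbb E[\mathbf 1_\Omega\langle\Delta\Pi a,\hat\Pi\zeta\rangle].\tag{12}$$

Let $\zeta'=A^{-1/2}k$, where $k=\frac1n\sum_{i\le m}z_iK_{x_i}\in\mathcal H_m$. This is the part of $\zeta$ that comes from the centers. We claim that on $\Omega$,

$$\|(I-\Pi)a\|\le\sqrt{2\tau/\lambda},\qquad \|(I-\Pi)\zeta'\|\le\sqrt{2\tau/\lambda}\,\|\zeta'\|.\tag{13}$$

Indeed, (9) gives, for every $\xi$,

$$\|(I-\Pi)\xi\|=\min_{f\in\mathcal H_m}\|A^{-1/2}\xi-f\|_A\le\sqrt{2\lambda}\,\|(I-P)A^{-1/2}\xi\|.$$

For $\xi=a$, the last norm is $\|(I-P)C^{1/2}A^{-1}e\|\le\sqrt\tau/\lambda$. For $\xi=\zeta'$, use $A^{-1}k=(k-CA^{-1}k)/\lambda$ and $(I-P)k=0$. The last norm is then at most $(\sqrt\tau/\lambda)\|C^{1/2}A^{-1}k\|\le(\sqrt\tau/\lambda)\|\zeta'\|$. This proves (13).

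**Step 4: the two terms of (12).** The vector $\zeta-\zeta'$ is centered and independent of $\Pi$, and $\mathbb E\zeta'=0$. Therefore

$$\mathbb E\langle a,\Pi\zeta\rangle=-\mathbb E\langle(I-\Pi)a,(I-\Pi)\zeta'\rangle.$$

We have $\mathbb E\|\zeta'\|^2\le\sigma^2m\mathcal N/n^2$. By (13) and Cauchy–Schwarz, the first term of (12) has absolute value at most

$$\frac{2\tau}\lambda\mathbb E\|\zeta'\|+\mathbb E\big[\mathbf 1_{\Omega^c}(\|\zeta\|+\|\zeta'\|)\big]\lesssim\frac{\tau\sqrt{m\mathcal N}}{\lambda n}+\frac{\sqrt{\mathcal N}}{n^4}\lesssim\frac{\sqrt{\mathcal N}}{n\sqrt\lambda}.$$

For the second term, independence gives

$$\mathbb E\|\Delta a\|^2\le\frac1n\mathbb E\big[\|A^{-1/2}K_x\|^2\langle A^{-1/2}K_x,a\rangle^2\big]\le\frac1{n\lambda}.$$

On $\Omega$, (13) and $\tau\le\lambda/\log n$ give

$$\|\Delta\Pi a\|\le\|\Delta a\|+\|\Delta\|\sqrt{2\tau/\lambda}\le\|\Delta a\|+\sqrt{50/(n\lambda)}.$$

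Also $\|\hat\Pi\zeta\|\le2\|\zeta\|$ on $\Omega$. By Cauchy–Schwarz, the second term is also $O(\sqrt{\mathcal N}/(n\sqrt\lambda))$.

Taking the supremum over $e$ yields $\|\mathbb EV\|_\rho^2\lesssim\mathcal N/(n^2\lambda)$. Substituting in (11) and using Assumption 3 proves the bound. For the stated choice of $\lambda$, each of its three terms is at most $\lambda^{2r}$. Finally, $2r+\gamma+1>2$, so $n\lambda$ grows at least as a positive power of $n$. The range of $m$ is therefore nonempty for large $n$. □

### Proof of Theorem 3

Put $\lambda=1/T$, $\Sigma=PCP$ and $\omega=T\|C^{1/2}(I-P)\|^2$. Always $\omega\le n$. If $P=I$, then $\omega=0$. Otherwise Lemma 2 gives $\Pr(\omega>1)\le16n^{-8}$. In both cases,

$$\mathbb E(1+\omega)^2\lesssim1.\tag{14}$$

Until the last paragraph, expectations are conditional on the centers. For $a\in[0,1]$ and $k\le T$, let

$$\varphi_k(a)=\frac12\sum_{i=0}^{k-1}(1-a/2)^i,\qquad \bar\varphi=\frac1T\sum_{k=1}^T\varphi_k.$$

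Summing the geometric series gives

$$0\le\varphi_k(a)\le\min\{T,1/a\}\le\frac2{a+\lambda},\qquad 0\le1-a\bar\varphi(a)\le\frac{3\lambda}{a+\lambda}.\tag{15}$$

Write $w_k=\varphi_k(\Sigma)P\check h+\delta_k$. Then $\delta_0=0$ and

$$\delta_k=(I-\Sigma/2)\delta_{k-1}+\xi_k/2,\qquad \xi_k=P(C-\check C_k)w_{k-1}.$$

Each $\xi_k$ has mean zero given $\check h$ and the earlier batches. Also, $\mathbb E\check h=Cf_{\mathcal H}$. Since $\mathbb E[y^2\mid x]\le2\sigma^2+2R^2$, the covariance of $P\check h$ is at most a constant times $\Sigma/n$.

**Step 1: bias.** We have $\mathbb E\bar w=\bar\varphi(\Sigma)PCf_{\mathcal H}$. With $\Gamma=C^{1/2}PC^{1/2}$, this gives $C^{1/2}\mathbb E\bar w=\Gamma\bar\varphi(\Gamma)C^rg$. Since $\|C-\Gamma\|=\omega\lambda$, we have $\|(\Gamma+\lambda)^{-1}(C+\lambda)\|\le1+\omega$. By (15),

$$\|\mathbb E\bar w-f_{\mathcal H}\|_\rho\le3\lambda\|(\Gamma+\lambda)^{-1}C^rg\|\le3(1+\omega)R\lambda^r.\tag{16}$$

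**Step 2: size of the iterates.** Let $W=\max_{k\le T}\sup_x\mathbb E[w_k(x)^2]$. It is finite because $\|w_k\|\le k\|\check h\|$. Batch $k$ is independent of $w_{k-1}$, so

$$\mathbb E[\xi_k\otimes\xi_k]\preceq(W/l)\,\Sigma.\tag{17}$$

Since $(1-a/2)^2+a/2\le1$ on $[0,1]$, induction gives $\mathbb E[\delta_k\otimes\delta_k]\preceq(W/2)I$.

By (15), $\|\varphi_k(\Sigma)PC^{1/2}\|^2=\|\Sigma\varphi_k(\Sigma)^2\|\le T$. Splitting $PCf_{\mathcal H}=\Sigma f_{\mathcal H}+PC(I-P)f_{\mathcal H}$ therefore gives

$$\|\varphi_k(\Sigma)PCf_{\mathcal H}\|\le(1+\sqrt\omega)R.$$

The variance of $\varphi_k(\Sigma)P\check h$ at any point $x$ is $O(T/n)=O(1)$. This vector is uncorrelated with $\delta_k$. Hence $W\le O(1+\omega)+W/2$, and so $W\lesssim1+\omega$.

**Step 3: variance.** Unrolling the recursion gives

$$\bar w-\mathbb E\bar w=\bar\varphi(\Sigma)P(\check h-\mathbb E\check h)+\frac1T\sum_{k=1}^T\varphi_{T-k+1}(\Sigma)\xi_k.$$

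These terms are uncorrelated and lie in the range of $P$, where $\|f\|_\rho^2=\langle f,\Sigma f\rangle$. The eigenvalues of $\Sigma$ are at most the corresponding eigenvalues of $C$. By (15), $\operatorname{tr}(\Sigma^2\varphi(\Sigma)^2)\le4\mathcal N(\lambda)$ for $\varphi=\varphi_k$ and for $\varphi=\bar\varphi$. Using (17) and $Tl\ge n/8$, we get

$$\mathbb E\|\bar w-\mathbb E\bar w\|_\rho^2\lesssim\Big(\frac1n+\frac W{Tl}\Big)\mathcal N(\lambda)\lesssim(1+\omega)\frac{T^\gamma}n.\tag{18}$$

Given the centers of all blocks, the local outputs are independent. Combining (16) and (18), and then averaging over the centers with (14), gives $\mathcal R(\bar f)\lesssim T^{-2r}+T^\gamma/N$. The stated choice of $T$ completes the proof. □

### Proof of Theorem 4

**The assumptions.** Comparison with an integral gives $\sum_j\pi_j\le(1-\gamma)^{1/\gamma-1}\le1$, so $\rho_0$ is a distribution. We have $\mathbb E[yx]=0$, hence $f_{\mathcal H}=0$ and $|z|\le1$. The covariance is diagonal with entries $c_j=5\pi_j/8$. Therefore

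$$\mathcal N(\lambda)\le\int_0^\infty\min\Big\{1,\ \frac1\lambda\Big(\frac{1-\gamma}u\Big)^{1/\gamma}\Big\}\,du=\lambda^{-\gamma}.$$

All four assumptions hold.

**Exact local solutions.** Fix an axis $j$ and one block. Let $k$ be the number of nonzero inputs on this axis. Let $S$ be the number equal to $e_j/2$ minus the number equal to $e_j$. Let $I_j$ indicate that one of these inputs is a center. The space $\mathcal H_m$ is spanned by coordinate vectors and $C_n$ is diagonal, so (1) gives

$$\tilde f_j:=\langle\tilde f,e_j\rangle=I_j\,\frac{4S}{L-3S},\qquad L=5k+8n\lambda.$$

Condition on which inputs are zero and on the axis of every other input. This fixes $k$ and $I_j$, and $S$ is then a sum of $k$ independent uniform signs. Pairing $S$ with $-S$ shows that the conditional mean of $\tilde f_j$ is

$$I_j\,\mathbb E\Big[\frac{12S^2}{L^2-9S^2}\,\Big|\,k\Big]\ge I_j\frac{12k}{L^2}\ge0.$$

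Let $J=\{j:16\lambda\le\pi_j\le32\lambda\}$. For large $N$, $|J|\asymp\lambda^{-\gamma}$. In both cases of the theorem, $n\ge m\ge1/\lambda$. Thus, for $j\in J$,

$$\Pr(I_j=0)\le e^{-16},\qquad \Pr(|k-n\pi_j|>n\pi_j/2)\le\frac4{n\pi_j}\le\frac14.$$

With probability at least $1/2$, we have $I_j=1$ and $8n\lambda\le k\le48n\lambda$. Hence $\mathbb E\tilde f_j\gtrsim1/(n\lambda)$. On the other hand, $|\tilde f_j|\le|S|/(2n\lambda)$, so $\mathbb E\tilde f_j^2\le8/(n\lambda)$.

Define $\|f\|_J^2=\sum_{j\in J}c_j\langle f,e_j\rangle^2\le\|f\|_\rho^2$. Since $p_*^2=N\lambda$,

$$\beta:=\frac{\lambda^{-1-\gamma}}{n^2}=\Big(\frac p{p_*}\Big)^2N^{-\frac{2r}{2r+\gamma}}.$$

The average $\bar f_\infty$ of the exact local solutions satisfies

$$\|\mathbb E\bar f_\infty\|_J^2\gtrsim\beta,\qquad \mathbb E\|\bar f_\infty-\mathbb E\bar f_\infty\|_J^2\lesssim\frac{\lambda^{-\gamma}}N=\Big(\frac{p_*}p\Big)^2\beta=o(\beta).$$

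**Finitely many iterations.** If $t\ge m$, conjugate gradient has terminated and $\bar f=\bar f_\infty$. Under (3), inequality (10) gives

$$\mathbb E\|\bar f-\bar f_\infty\|_\rho^2\lesssim n^{-2}=\lambda^{1+\gamma}\beta=o(\beta).$$

In either case, Markov's inequality and the triangle inequality give $\|\bar f\|_\rho^2\gtrsim\beta$ with probability tending to one. □
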